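# The Exact Error Floor of the Sketched Dantzig Selector

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the solution of the *Dantzig selector* is determined by an $m$-row linear sketch of the data. For the LASSO the error decays like $m^{-1/2}$. For the Dantzig selector it stops at a floor, which we compute. Let $s$ be the sparsity, $\tau$ the constraint level, $\delta\le1/2$ the restricted isometry constant, and $k=\lfloor s\delta^2/(1-\delta^2)\rfloor$. On nondegenerate instances, and away from the jumps of $k$, the best error over *all oblivious sketches and all decoders* tends to exactly $\tau\sqrt k/(1-\delta)$ when $k$ is even. For odd $k$ we determine it within a factor $(1+\delta)/(1-\delta)$. In particular, there is a sharp transition at $\delta=1/\sqrt{s+1}$. At the same point, one-pass memory jumps from nearly linear to quadratic in the dimension. An *elastic net* objective removes the floor, but the optimal rate is then $m^{-1/4}$.

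## 1 Introduction

For a data matrix $X\in\mathbb R^{n\times d}$, a target $y\in\mathbb R^n$ and a level $\tau>0$, the Dantzig selector [1] is
$$w_*=\arg\min_w\|w\|_1\quad\text{s.t.}\quad \tfrac1n\|X^\top(Xw-y)\|_\infty\le\tau. \tag{1}$$
Yang, Zhang, Lin and Jin [2] compress the data to $\hat X=AX$ and $\hat y=Ay$ with a Johnson–Lindenstrauss (JL) transform $A\in\mathbb R^{m\times n}$. They then solve
$$\hat w^D\in\arg\min_w\|w\|_1\quad\text{s.t.}\quad \tfrac1n\|\hat X^\top(\hat Xw-\hat y)\|_\infty\le\tau+\sigma \tag{2}$$
for a small $\sigma>0$. For a well-conditioned design and an $s$-sparse solution with root mean square residual $\nu$, their bound is
$$\|\hat w^D-w_*\|_2=O\Big(\nu\sqrt{s\log d/m}+\tau\sqrt s\Big). \tag{3}$$
Their bounds for the LASSO and the elastic net have no counterpart of the second term, and they suggest that it cannot be removed for (2).

**We ask whether this loss is a property of sketching itself, and exactly how large it is.** To our knowledge, (3) is still the best available bound and no lower bound is known. Our results go beyond [2] in four ways.

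- We replace $\tau\sqrt s$ by $\tau\sqrt k$. This is $O(\delta\tau\sqrt s)$, and it is zero when $\delta<1/\sqrt{s+1}$. It is attained by a sketched LASSO with an explicit penalty.
- We identify the floor with its *leading constant*. The lower bound covers every oblivious sketch and decoder, even when $m/n\to1$.
- Above the threshold, we show that every one-pass algorithm, linear or not, needs $\Omega(d^2)$ bits for accuracy $\tau/2$.
- We treat the combination missing from [2], an elastic net objective under the Dantzig constraint. Its optimal exponent in $m$ is $1/4$.

Section 2 reviews related work, and Sections 3 and 4 state the results. The proofs are in the appendices.

## 2 Related Work

**LASSO and the Dantzig Selector.** The two estimators obey similar oracle inequalities [3]. They coincide under diagonal dominance or incoherence conditions [4, 5]. Dicker and Lin [6] prove uniqueness and continuity of (1) under a non-parallelism condition on the design. Our hard instances are perturbations of designs at which uniqueness fails. The value $1/\sqrt{s+1}$ is also known as the sharp isometry threshold for orthogonal matching pursuit [7]. *We measure how large the discontinuity of (1) can be, and how much of it a sketch can resolve.*

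**Sketched Regression.** Sketching guarantees are known for constrained and regularized least squares [8, 9], for the sparse regression objective [10], and for the distributed LASSO [11]. As in [10], our lower bounds use rotation-invariant inputs to neutralize the choice of sketch. Clarkson and Woodruff [12] prove quadratic streaming lower bounds for dense least squares by reduction from indexing. *In these works the data enter the objective, and the error vanishes as the sketch grows. In (1) they enter the constraints.*

**Stability of Convex Programs.** Bastounis, Hansen and Vlačić [13] use nearby inputs with distant minimizers to obtain accuracy thresholds for computation with inexact input. Square-root stability of strongly convex programs under perturbed constraints is classical [14]. *We obtain the exact floor for sketches, and show that no decoder avoids the square root.*

## 3 The Error Floor of the Dantzig Selector

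**Notations:** Put $G=X^\top X/n$, $b=X^\top y/n$ and $r(v)=b-Gv$. Define $\hat G,\hat b,\hat r$ from $(\hat X,\hat y)$ with the same factor $1/n$. Constraint $i$ is *active* at $v$ if $|r_i(v)|=\tau$. We write $\mathrm{Id}$ for the identity, $\mathbf 1_I$ for the indicator vector of $I$, and $e_j$ for a unit vector. The letters $c,C$ denote positive universal constants. The parameters $s\ge1$, $d\ge2$, $0<\delta\le1/2$ and $\tau,\nu>0$ are known.

**Assumption 1.**

(i) $(1-\delta)\|v\|_2^2\le v^\top Gv\le(1+\delta)\|v\|_2^2$ for every $65s$-sparse $v$.

(ii) The solution $w_*$ is unique, with at most $s$ nonzero entries and at most $s$ active constraints.

(iii) $\|Xw_*-y\|_2\le\nu\sqrt n$.

Given sparsity, the bound on active constraints holds for almost every $y$. Indeed, suppose a set $I$ of $s+1$ constraints is active at some $s$-sparse vector. Then $b_I$ lies in a finite union of proper affine subspaces, whereas $y\mapsto b_I$ is onto by (i).

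Consider a random $A\in\mathbb R^{m\times n}$ independent of the data, and a possibly randomized estimator $\hat w(A,AX,Ay)$. Let $\mathcal E_m$ be the infimum of those $\alpha$ for which some such pair achieves $\Pr(\|\hat w-w_*\|_2\le\alpha)\ge2/3$ on every instance satisfying Assumption 1. Set
$$\kappa=\frac{s\delta^2}{1-\delta^2}\le\frac s3,\qquad k=\lfloor\kappa\rfloor,\qquad F=\frac{\tau\sqrt k}{1-\delta},\qquad \gamma=\frac15\Big(1-\frac{\kappa}{k+1}\Big)>0.$$

**Geometric Interpretation.** By linear programming duality, a feasible $w_*$ is optimal if and only if it has a *certificate* $u$, meaning that
$$z=Gu,\qquad\|z\|_\infty\le1,\qquad z^\top w_*=\|w_*\|_1,\qquad u^\top r(w_*)=\tau\|u\|_1. \tag{4}$$
These relations give, for every $v$,
$$\|v\|_1-\|w_*\|_1=\sum_i\big(|v_i|-z_iv_i\big)+\sum_i\big(\tau|u_i|-u_ir_i(v)\big). \tag{5}$$
If $|z_i|=1$ and $u_i=0$, then $v_i$ may be nonzero and $r_i(v)$ may slide across $[-\tau,\tau]$ at no cost. Each such coordinate puts a unit discrepancy between $u$ and $Gu$. A near-isometry can afford only $k$ of them.

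For example, take $p=(\frac13,\frac13,\frac13,1)$, $G=\frac12\mathrm{Id}+\frac34pp^\top$, $b=\frac74\mathbf 1$ and $\tau=1$. The eigenvalues of $G$ are $\frac12$ and $\frac32$. The vector $u=\frac43(1,1,1,0)$ certifies the whole segment
$$\big(1-\tfrac t3,\ 1-\tfrac t3,\ 1-\tfrac t3,\ t\big),\qquad 0\le t\le2.$$
An arbitrarily small change in $G$ selects either end, and a sketch cannot detect that change.

### 3.1 JL Transforms

We call $A$ a JL transform if, for each fixed $x$ and each $\beta\in[e^{-m},1/2]$,
$$\big|\|Ax\|_2^2-\|x\|_2^2\big|\le C\sqrt{\log(1/\beta)/m}\,\|x\|_2^2$$
with probability at least $1-\beta$. Normalized Gaussian and random sign matrices qualify. Fix a failure probability $\beta\le1/2$ and, for a large enough $C$, put
$$\theta=C\sqrt{\log(d/\beta)/m},\qquad\sigma=\theta\nu,\qquad q=\hat r(w_*)-r(w_*).$$

**Lemma 1.** Assume (i) and (iii), fix an $s$-sparse vector $u$, and let $m\ge Cs\log(d/\beta)$. With probability at least $1-\beta$:

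(a) $\max_{i,j}|\hat G_{ij}-G_{ij}|\le\theta$, $\ \|q\|_\infty\le\sigma$, and $\|(\hat G-G)u\|_\infty\le\theta\|u\|_2$;

(b) $h^\top\hat Gh\ge\|h\|_2^2/8$ whenever $\|h\|_1\le4\sqrt s\|h\|_2$.

### 3.2 Theoretical Guarantees

Two deterministic lemmas make the geometric picture quantitative. Both hold under Assumption 1.

**Lemma 2.** Let $u,z$ satisfy (4), and let $\zeta_i=\operatorname{sign}(z_i)$. Put
$$J=\{i:|z_i|\ge1-\gamma\},\qquad D=\{i\in J:\zeta_iu_i\le\gamma\}.$$
Then $\|u\|_1\le2s$, $|J\setminus D|\le s$ and $|D|\le k$.

**Lemma 3.** There is a point $\bar w$ such that the following holds for all $\epsilon\ge0$. If $\|r(v)\|_\infty\le\tau+\epsilon$, then $\|v\|_1\ge\|w_*\|_1-2\epsilon s$. If in addition $\|v\|_1\le\|w_*\|_1+\epsilon s$, then
$$\|v-\bar w\|_2\le F+7\epsilon s/\gamma.$$

**Theorem 1 (Recovery by a Sketched LASSO).** Suppose Assumption 1 holds, $A$ is a JL transform and $m\ge Cs\log(d/\beta)$. Let $\hat w^L$ minimize
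$$\tfrac1{2n}\|\hat Xw-\hat y\|_2^2+\big(\tau+2\sigma+\tau\sqrt{k/s}\big)\|w\|_1.$$
With probability at least $1-\beta$,
$$\|\hat w^L-w_*\|_2\le24\big(\sigma\sqrt s+\tau\sqrt k\big).$$

**Remark:** If $\delta<1/\sqrt{s+1}$, then $k=0$ and the second term of (3) disappears. For a standard Gaussian design this holds with high probability once $n\ge Cs^2\log d$.

For the sharp constant, let $\epsilon_0=2\sigma+256\theta s(\tau+\sigma)$. Let $\hat w^C$ be the center of the smallest Euclidean ball containing
$$\mathcal N=\{v:\ \|\hat r(v)\|_\infty\le\tau+\sigma,\ \ \|v\|_1\le\|\hat w^D\|_1+2\epsilon_0s\}.$$

**Theorem 2 (Attaining the Floor).** In the setting of Theorem 1, suppose also that $\theta s\le1/4$. With probability at least $1-\beta$,
$$\|\hat w^C-w_*\|_2\le F+14\epsilon_0s/\gamma,\qquad\|\hat w^D-w_*\|_2\le2F+28\epsilon_0s/\gamma.$$

**Remark:** Here $\epsilon_0=O\big((\nu+\tau s)\sqrt{\log(d/\beta)/m}\big)$. We do not claim that $\hat w^C$ can be computed efficiently. The linear program (2) comes within a factor of two of the same bound.

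Matrices satisfying (i) exist with $n_0=\min\{d,\lceil C\delta^{-2}s\log d\rceil\}$ nonzero rows [15].

**Theorem 3 (Lower Bound for All Sketches).** Suppose $\kappa>1$ is not an integer, $\nu\ge6\tau\sqrt s$, $d\ge2s$ and $n\ge m+2s+n_0$. Then
$$\mathcal E_m\ge\frac{\tau\sqrt k}{1-\delta}\quad(k\text{ even}),\qquad\mathcal E_m\ge\frac{\tau\sqrt k}{1+\delta}\quad(k\text{ odd}).$$

**Remark:** For even $k$, Theorems 2 and 3 give
$$\lim_{m\to\infty}\mathcal E_m=\frac{\tau}{1-\delta}\sqrt{\Big\lfloor\frac{s\delta^2}{1-\delta^2}\Big\rfloor},$$
uniformly over $n\ge m+2s+n_0$. The condition on $\nu$ is mild, since $s$ active constraints already force $\nu\ge\tau\sqrt{s/(1+\delta)}$.

If the null set of targets with more than $s$ active constraints is admitted, the same construction gives a floor of at least $\tau\sqrt{2s}$ for every $\delta>0$, once $d$, $\nu$ and $n-m$ are large enough. So the term $\tau\sqrt s$ in (3) is necessary on degenerate data, and improves to $\tau\sqrt k$ on generic data.

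**Theorem 4 (One-Pass Memory).** Suppose $\delta>1/\sqrt{s+1}$, $\nu\ge6\tau\sqrt s$, $d\ge2s$ and $n\ge2d$. Consider a randomized algorithm that reads the rows of $(X,y)$ once. If it returns a point within $\tau/2$ of $w_*$ with probability at least $2/3$ on every instance satisfying Assumption 1, then it uses $\Omega(d^2)$ bits of memory.

**Remark:** For $\delta<1/\sqrt{s+1}$, Theorem 1 reaches this accuracy in one pass by storing $O(ds(1+\nu^2/\tau^2)\log d)$ numbers. Above the threshold, storing $G$ and $b$ is essentially optimal.

## 4 Elastic Net Dantzig Selector under JL Transforms

A ridge term is a standard way to smooth (1) [16]. In this section the objective of (1) and (2) is replaced by
$$f(w)=\|w\|_1+\tfrac\mu2\|w\|_2^2.$$
We denote the two solutions by $w_*$ and $\hat w^\mu$. We add the condition $\mu\|w_*\|_\infty\le1$ to Assumption 1, and write $\mathcal E_m^\mu$ for the resulting optimal error.

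**Theorem 5 (The Fourth-Root Rate).** Let $0<\mu\le1/(2\tau)$ and $\nu\ge6\tau\sqrt s$.

(a) If $A$ is a JL transform, $m\ge Cs\log(d/\beta)$ and $\sigma\le\tau$, then with probability at least $1-\beta$,
$$\|\hat w^\mu-w_*\|_2\le C\sqrt{\frac{s\nu}{\mu}}\Big(\frac{\log(d/\beta)}m\Big)^{1/4}.$$

(b) Let $\delta^2s\ge5$ and $d\ge2s$. For all sufficiently large $m$, and all $n$ sufficiently large given $m$,
$$\mathcal E_m^\mu\ge c\,\delta\sqrt{\frac{s\nu}{\mu}}\;m^{-1/4}.$$

**Remark:** For fixed $\delta$, the bounds match in $s,\nu,\mu$ and $m$, up to a factor $(\log d)^{1/4}$. Accuracy $\alpha$ therefore costs order $\alpha^{-4}$ rows, compared with $\alpha^{-2}$ for the penalized elastic net of [2].

## 5 Conclusions

Sketching separates estimators that are statistically similar. On well-conditioned designs the error decays like $m^{-1/2}$ for the LASSO, decays like $m^{-1/4}$ for the elastic net Dantzig selector, and stops at an explicit floor for the Dantzig selector. We leave open the exact constant for odd $k$ or integer $\kappa$, and the sharp dependence on $\delta$ in Theorem 5.

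## A Proofs of main theorems

In the upper bounds we work on the event of Lemma 1 and write $S=\operatorname{supp}(w_*)$. Since $\|q\|_\infty\le\sigma$, the vector $w_*$ is feasible for (2). For any $v$,
$$r(v)=\hat r(v)-q+(\hat G-G)(v-w_*). \tag{6}$$

### A.1 Proof of Theorem 1

If $i\in S\setminus D$, then $z_i=\operatorname{sign}(w_{*i})$ and $z_iu_i>0$. By (4), $r_i(w_*)=\tau\operatorname{sign}(w_{*i})$. Lemma 2 therefore gives
$$r(w_*)=\tau g_*+\Delta,\qquad g_*\in\partial\|w_*\|_1,\qquad\|\Delta\|_2\le2\tau\sqrt k.$$

We now use the enlarged penalty as in [2]. Put $a=\sigma+\tau\sqrt{k/s}$ and $h=\hat w^L-w_*$. Optimality gives $\hat r(\hat w^L)=(\tau+\sigma+a)g$ for some $g\in\partial\|\hat w^L\|_1$. We have $h^\top(g_*-g)\le0$ and $h^\top g\ge\|h_{S^c}\|_1-\|h_S\|_1$. Hence
$$\begin{aligned}0\le h^\top\hat Gh&=h^\top\big(\tau g_*+\Delta+q-(\tau+\sigma+a)g\big)\\&\le2\tau\sqrt k\|h\|_2+(2\sigma+a)\|h_S\|_1-a\|h_{S^c}\|_1\\&\le3a\sqrt s\|h\|_2-a\|h_{S^c}\|_1.\end{aligned}$$
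Thus $\|h\|_1\le4\sqrt s\|h\|_2$, and Lemma 1(b) yields $\|h\|_2\le24a\sqrt s$. ∎

### A.2 Proof of Theorem 2

Let $v$ be feasible for (2), and put $h=v-w_*$. Then $\|\hat Gh\|_\infty\le2(\tau+\sigma)$. If $\|h\|_1\le4\sqrt s\|h\|_2$, Lemma 1(b) gives $\|h\|_1^2/(128s)\le h^\top\hat Gh\le2(\tau+\sigma)\|h\|_1$, so
$$\|h\|_1\le256s(\tau+\sigma). \tag{7}$$

Now suppose $\|v\|_1\le\|w_*\|_1+\eta$ with $\eta\ge0$. Then $\|h\|_1\le2\sqrt s\|h\|_2+\eta$, so either $\|h\|_1\le2\eta$ or (7) applies. By (6),
$$\|r(v)\|_\infty\le\tau+\epsilon_0+2\theta\eta.$$

First take $v=\hat w^D$ and $\eta=0$. Lemma 3 gives $\|w_*\|_1\le\|\hat w^D\|_1+2\epsilon_0s$, so $w_*\in\mathcal N$.

Next take any $v\in\mathcal N$ and $\eta=2\epsilon_0s$. Since $\theta s\le1/4$, Lemma 3 applies with $\epsilon=2\epsilon_0$. Hence $\mathcal N$ lies in a ball of radius $F+14\epsilon_0s/\gamma$. Both bounds follow, because $w_*$ and $\hat w^D$ belong to $\mathcal N$. ∎

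### A.3 Proof of Theorem 3

We need a family of designs with ties.

**Lemma 4.** Let $0<\rho<1$, and let $I,D$ be disjoint nonempty sets with $|D|\le|I|\rho^2/(1-\rho^2)$. Put $u=\mathbf 1_I/(1-\rho^2)$. There is a symmetric matrix $G_0$ indexed by $I\cup D$ such that:

- its spectrum lies in $[1-\rho,1+\rho]$, and $G_0u=\mathbf 1$;
- $G_0\omega=(1-\rho)\omega$ whenever $\omega$ is supported on $D$ and sums to zero;
- $G_0^{-1}\mathbf 1_D$ is positive on $D$ and negative on $I$.

We also need to turn a pair $(G,b)$ of dimension $L-1$, with $G\succ0$, into data. Let $N=n-n_0$, and let $H$ be a uniformly random $N\times L$ matrix with orthonormal columns. For $\xi>0$ put
$$[X,y]=\sqrt n\,HM,\qquad M=\begin{pmatrix}G^{1/2}&G^{-1/2}b\\0&\xi\end{pmatrix}. \tag{8}$$
These data have the prescribed $G$ and $b$, and
$$\|Xv-y\|_2^2/n=r(v)^\top G^{-1}r(v)+\xi^2.$$

Pad $X$ block-diagonally to size $n\times d$ with a fixed matrix satisfying (i), and pad $y$ with zeros. The program then splits into two blocks. On the new coordinates the solution is zero and no constraint is active. The sketch of the new columns is a function of $A$, so we may ignore them.

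**Lemma 5.** Let $N\ge m+L$, and let $V$ consist of the first $m$ rows of $H$. For data (8), the observation $(A,AX,Ay)$ can be simulated from $VM$ without knowing $M$. The matrix $V$ has a Lebesgue density. For fixed $m,L$ and $N\to\infty$, $\sqrt NV$ converges in total variation to a standard Gaussian matrix.

*Step 1: two tied solutions.* Since $k<\kappa$, we can choose $\rho<\delta$ with $k\le s\rho^2/(1-\rho^2)$. Apply Lemma 4 with $|I|=s$ and $|D|=k$. Choose $\omega$ and $K\subset I$ as follows.

- If $k$ is even, $\omega$ is a balanced sign vector on $D$, zero on $I$, and $|K|=s-k/2$.
- If $k$ is odd, $\omega=\mathbf 1_D$ and $|K|=s-k$.

Fix $0<\tau'<\tau$, and let $h=2\tau'G_0^{-1}\omega$ have positive and negative parts $h_\pm$. Define
$$w^\pm=h_\pm+\tau\mathbf 1_K,\qquad r^\pm=\tau\mathbf 1_I\mp\tau'\omega.$$
By Lemma 4, the supports $S^\pm$ of $w^\pm$ have exactly $s$ elements. Also $w^+-w^-=h$, so
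$$b_0:=G_0w^++r^+=G_0w^-+r^-.$$

*Step 2: breaking the tie.* For small $\epsilon>0$, let $z^\pm$ equal $1$ on $S^\pm$ and $1-\epsilon$ elsewhere. Let $\mathcal A^\pm$ be the affine space of symmetric matrices with $Gu=z^\pm$. The linear map $G\mapsto Gu$ on symmetric matrices is onto, so $\mathcal A^\pm$ has a point within $O(\epsilon)$ of $G_0$.

The polynomial $\det G_{S^\pm,I}$ is not identically zero on $\mathcal A^\pm$. To see this, choose a map $\pi:I\cup D\to I$ that is the identity on $I$ and a bijection from $S^\pm$ to $I$. Set $G_{j\pi(j)}=G_{\pi(j)j}=(1-\rho^2)z_j^\pm$, with all other entries zero. This matrix lies in $\mathcal A^\pm$, and $G_{S^\pm,I}$ has one nonzero entry in each row and column.

We can therefore pick $G^\pm\in\mathcal A^\pm$ within $O(\epsilon)$ of $G_0$ with $G^\pm_{I,S^\pm}$ invertible. For small $\epsilon$, its spectrum lies in $[1-\delta,1+\delta]$.

Put $b^\pm=G^\pm w^\pm+r^\pm$. Then $w^\pm$ is feasible with active set $I$, and $u$ is a certificate for it. By (5), every solution $v$ is supported on $S^\pm$ and has $r_I(v)=\tau\mathbf 1$. Invertibility forces $v=w^\pm$.

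Use (8) with $\xi=\tau$. The mean squared residual is at most $2\tau^2(s+k)+\tau^2\le\nu^2$. So Assumption 1 holds for both signs and every $H$.

*Step 3: indistinguishability.* Here $L=s+k+1\le2s$, so Lemma 5 applies. As $\epsilon\to0$, the matrices $M^\pm$ converge to the same invertible matrix. The density of $VM$ is continuous in $L^1$ as a function of invertible $M$, as one sees by approximating the density of $V$ by continuous functions of compact support. For small $\epsilon$, the laws of the two observations are therefore at total variation distance less than $1/3$.

An estimator with error $\alpha<\|h\|_2/2$ and success probability $2/3$ would force this distance to be at least $1/3$. Hence $\mathcal E_m\ge\|h\|_2/2$. This quantity equals $\tau'\sqrt k/(1-\rho)$ for even $k$, and is at least $\tau'\sqrt k/(1+\rho)$ for odd $k$. Let $\rho\uparrow\delta$ and $\tau'\uparrow\tau$. ∎

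For the degenerate case in the remark, take $|D|=2s$, $|I|=\lceil2s/\rho^2\rceil$, a balanced $\omega$ and $K=\emptyset$. Both $w^\pm$ are still $s$-sparse. In Step 2, take $\pi$ injective on $S^\pm$ and require full column rank of $G_{I,S^\pm}$ in place of invertibility. The rest is unchanged.

### A.4 Proof of Theorem 4

We reduce from indexing. Alice holds a string of bits and Bob must recover one specified bit with probability $2/3$. Any one-way protocol needs a message of linear length [17].

Fix disjoint sets $U,W\subset\{1,\dots,d\}$ of size $\lfloor(d-s)/2\rfloor$. Alice holds signs $\Sigma_{ij}$ for $(i,j)\in U\times W$, extended by zeros to a symmetric $d\times d$ matrix $\Sigma$. Bob holds a pair $(i,j)\in U\times W$.

Bob sets $D=\{j\}$, and lets $I$ consist of $i$ and $s-1$ coordinates outside $U\cup W$. Since $\kappa>1$, he can carry out Step 1 of A.3 with $1$ in place of $k$ and $\tau'=0.9\tau$. He extends $G_0$ by the identity and $b_0$ by zero. Write $T=I\cup\{j\}$. Then $S^-=T\setminus\{j\}$ and $S^+=T\setminus\{l\}$ for some $l\in I$.

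Let $G_1=G_0-\frac14\mathrm{Id}\succeq\frac14\mathrm{Id}$. Alice and Bob feed the algorithm the rows
$$\sqrt n\,\big[(\tfrac14\mathrm{Id}+\epsilon\Sigma)^{1/2},\ 0\big]\qquad\text{and}\qquad\sqrt n\,\big[G_1^{1/2},\ G_1^{-1/2}b_0\big],$$
respectively, followed by zero rows. Thus $G=G_0+\epsilon\Sigma$ and $b=b_0$.

The kernel of $(G_0)_{I,T}$ is spanned by $h$, which has no zero entry on $T$. So both matrices $(G_0)_{I,S^\pm}$ are invertible. For small $\epsilon$ we can therefore define:

- $v^\pm$, supported on $S^\pm$, by $r_I(v^\pm)=\tau\mathbf 1$;
- $u^\pm$, supported on $I$, by $(Gu^\pm)_{S^\pm}=\mathbf 1$.

As $\epsilon\to0$, we have $v^\pm\to w^\pm$ and $u^\pm\to u$. Hence, for small $\epsilon$, $v^\pm$ is feasible with active set $I$ and is positive on $S^\pm$, and $u^\pm$ is positive on $I$. The vector $z^\pm=Gu^\pm$ tends to $\mathbf 1_T$. So only the conditions $z_l^+\le1$ and $z_j^-\le1$ in (4) remain undecided.

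Put $h'=v^+-v^-$. Then $(Gh')_I=0$, so $h'$ is orthogonal to $z^\pm$ and to $Gu$. Since $(Gu)_T=\mathbf 1+\epsilon\Sigma_{ij}u_ie_j$, we obtain
$$(z_l^+-1)h'_l=(z_j^--1)h'_j=\epsilon\Sigma_{ij}u_ih'_j.$$
For small $\epsilon$ we have $h'_j>0>h'_l$. If $\Sigma_{ij}=1$, then $z_l^+<1$ and $v^+$ is optimal. If $\Sigma_{ij}=-1$, then $z_j^-<1$ and $v^-$ is optimal. Uniqueness follows from (5), as in Step 2.

Condition (i) holds for small $\epsilon$. Since $\kappa>1$ forces $s\ge4$, the limiting root mean square residual is at most
$$\|w^\pm\|_2+2\|r^\pm\|_2\le\tau\big(\sqrt s+3.6+2\sqrt{s+1}\big)<6\tau\sqrt s.$$
Finally, $\|h'\|_2\to\|h\|_2\ge1.2\tau$. There are finitely many inputs, so one $\epsilon$ works for all of them. An answer within $\tau/2$ then reveals $\Sigma_{ij}$, and the memory state passed from Alice to Bob must have $\Omega(|U||W|)=\Omega(d^2)$ bits. ∎

### A.5 Proof of Theorem 5

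**(a)** Let $h=\hat w^\mu-w_*$. From $f(\hat w^\mu)\le f(w_*)$ and $\mu\|w_*\|_\infty\le1$ we get $\|h_{S^c}\|_1\le2\|h_S\|_1$. So (7) gives $\|h\|_1\le512s\tau$.

The optimality conditions provide $u$ with $Gu\in\partial f(w_*)$ and $u^\top r(w_*)=\tau\|u\|_1$. This $u$ is supported on the active set, and $\|Gu\|_\infty\le2$. Hence $\frac12\|u\|_2^2\le2\|u\|_1\le2\sqrt s\|u\|_2$, which gives $\|u\|_2\le4\sqrt s$ and $\|u\|_1\le4s$.

Apply Lemma 1 with this $u$. Strong convexity and (6) yield
$$\tfrac\mu2\|h\|_2^2\le-u^\top Gh=u^\top r(\hat w^\mu)-\tau\|u\|_1\le2\sigma\|u\|_1+\theta\|u\|_2\|h\|_1\le Cs\sigma.$$
The last step uses $\theta\tau\sqrt s\le\sigma$.

**(b)** Let $s_0=\lceil4/\delta^2\rceil$. Apply Lemma 4 with $\rho=\delta/2$, $|I|=s_0$ and $D=\{j\}$. For small $t>0$, put $h=tG_0^{-1}e_j$ and append one coordinate:
$$G=\begin{pmatrix}G_0&2\mu h\\2\mu h^\top&1\end{pmatrix}.$$
For $\omega\in\{0,1\}$, define
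$$w^\omega=(\tau\mathbf 1+\omega h,\ 0),\qquad u^\omega=\big((1+\mu\tau)u,\ \omega/2\big),\qquad r^\omega=(\tau\mathbf 1_I-\omega te_j,\ \tau),$$
and $b^\omega=Gw^\omega+r^\omega$.

On $I\cup\{j\}$ we have $Gu^\omega=\mathbf 1+\mu w^\omega$. The last entry of $Gu^\omega$ tends to $\omega/2$ as $t\to0$. Also $(u^\omega)^\top r^\omega=\tau\|u^\omega\|_1$. For small $t$, it follows that $w^\omega$ is the solution for $(G,b^\omega)$. It has $s_0+1$ nonzero entries and $s_0+1$ active constraints, and $\mu\|w^\omega\|_\infty\le1$. The spectrum of $G$ lies in $[1-\delta,1+\delta]$.

The two solutions differ to first order in $h$, but the data differ only to second order:
$$\|w^1-w^0\|_2=\|h\|_2,\qquad b^1-b^0=(0,\ 2\mu\|h\|_2^2).$$

Take the direct sum of $B=\lfloor s/(s_0+1)\rfloor\ge\delta^2s/9$ such blocks, indexed by $\omega\in\{0,1\}^B$. It has at most $2s$ coordinates. Use (8) with $\xi=\nu/2$. The mean squared residual is at most $4s\tau^2+\nu^2/4\le\nu^2$, so every instance is admissible.

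In the Gaussian limit of Lemma 5 we observe $m$ samples from a linear model with design covariance $G$, coefficient vector $G^{-1}b^\omega$ and noise variance $\xi^2$. If $\omega,\omega'$ differ in one bit, the Kullback–Leibler divergence is
$$\frac m{2\xi^2}(b^\omega-b^{\omega'})^\top G^{-1}(b^\omega-b^{\omega'})\le\frac{16m\mu^2\|h\|_2^4}{\nu^2}.$$
Choose $t$ so that $\|h\|_2^2=\nu/(40\mu\sqrt m)$. This $t$ is small enough when $m$ is large, and the divergence is at most $1/100$. By Pinsker's inequality and Lemma 5, neighboring observations are within $0.1$ in total variation for large $n$.

We finish with Assouad's argument [18]. For uniform $\omega$, any guess errs on each bit with probability at least $0.45$. Given an estimator with error $\alpha$, round each block to the nearer of $w^0$ and $w^1$. When the estimator succeeds, at most $4\alpha^2/\|h\|_2^2$ bits are wrong. Therefore
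$$0.45B\le4\alpha^2/\|h\|_2^2+B/3.$$
This gives $\alpha^2\ge B\|h\|_2^2/36\ge c\,\delta^2s\nu/(\mu\sqrt m)$. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

Part (a) follows as in [2, Lemma 2]. By polarization and a union bound, $A$ preserves $O(d^2)$ prescribed inner products $x^\top x'$ up to $C\sqrt{\log(d/\beta)/m}\,\|x\|_2\|x'\|_2$. Apply this to each column of $X$, paired with each column, with $Xw_*-y$, and with $Xu$. The norms are bounded by (i) and (iii).

For (b), let $\ell=65s$. Apply the net argument of [15] to the span of each set of at most $\ell$ columns. It gives $|v^\top(\hat G-G)v|\le\|v\|_2^2/16$ for all $\ell$-sparse $v$. So the quadratic form of $Q=\hat G-\frac7{16}\mathrm{Id}$ is nonnegative on such vectors, and $Q_{ii}\le9/8$.

We pass to the cone by Maurey's sampling argument, as used in [19]. For $h\ne0$, let $v$ be the average of $\ell$ independent copies of $\|h\|_1\operatorname{sign}(h_i)e_i$, where $i$ is drawn with probability $|h_i|/\|h\|_1$. Then
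$$0\le\mathbb E\,v^\top Qv\le\Big(1-\frac1\ell\Big)h^\top Qh+\frac9{8\ell}\|h\|_1^2.$$
If $\|h\|_1^2\le16s\|h\|_2^2$, this gives $h^\top\hat Gh\ge(\frac7{16}-\frac9{32})\|h\|_2^2\ge\frac18\|h\|_2^2$. ∎

### B.2 Proof of Lemma 2

By (4), $u$ is supported on the active set, so it is $s$-sparse. This gives $|J\setminus D|\le s$. Also $\frac12\|u\|_2^2\le u^\top z\le\|u\|_1\le\sqrt s\|u\|_2$, so $\|u\|_1\le2s$.

Suppose $D'\subset D$ has $k+1$ elements, and let $T=D'\cup\operatorname{supp}(u)$. Since $z_T-u_T=(G_{TT}-\mathrm{Id})u_T$, condition (i) gives $\sum_{i\in T}\phi_i\le0$, where
$$\phi_i=(z_i-u_i)^2-\delta^2u_i^2=z_i^2-2z_iu_i+(1-\delta^2)u_i^2.$$
Minimizing over $u_i$ shows that $\phi_i\ge-\delta^2z_i^2/(1-\delta^2)\ge-\kappa/s$ for every $i$. For $i\in D'$ we have the stronger bound $\phi_i\ge(1-\gamma)^2-2\gamma\ge1-4\gamma$. Since $|T\setminus D'|\le s$,
$$(k+1)(1-4\gamma)\le\kappa=(k+1)(1-5\gamma).$$
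This contradicts $\gamma>0$. ∎

### B.3 Proof of Lemma 3

Adding $\epsilon\|u\|_1\le2\epsilon s$ to (5) gives
$$\sum_i(|v_i|-z_iv_i)+\sum_i\big((\tau+\epsilon)|u_i|-u_ir_i(v)\big)\le\|v\|_1-\|w_*\|_1+2\epsilon s.$$
Every summand is nonnegative, which proves the first claim.

For the second claim, put
$$P=\|v_{J^c}\|_1,\qquad Q=\sum_{i\in J\setminus D}\big|(\tau+\epsilon)\zeta_i-r_i(v)\big|.$$
By the definitions of $J$ and $D$, the same inequality gives $\gamma(P+Q)\le3\epsilon s$.

Let $\bar\zeta\in\mathbb R^J$ equal $\zeta$ on $J\setminus D$ and zero on $D$. Define $\bar w_J=G_{JJ}^{-1}(b_J-\tau\bar\zeta)$ and $\bar w_{J^c}=0$. Then
$$G_{JJ}(\bar w-v)_J=r_J(v)-\tau\bar\zeta+G_{J,J^c}v_{J^c}.$$
Since $|J|\le s+k$, condition (i) shows that each column of $G_{J,J^c}$ has norm at most $\delta$. The right side therefore has norm at most $(\tau+\epsilon)\sqrt k+\epsilon\sqrt s+Q+\delta P$. Divide by $1-\delta$ and add $\|v_{J^c}\|_2\le P$ to obtain
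$$\|v-\bar w\|_2\le F+\frac{2\epsilon\sqrt s+P+Q}{1-\delta}\le F+\frac{7\epsilon s}\gamma.$$
The last step uses $\delta\le1/2$ and $\gamma\le1/5$. ∎

### B.4 Proof of Lemma 4

Let $p=\mathbf 1-(1-\rho)u=\mathbf 1_D+\frac\rho{1+\rho}\mathbf 1_I$, and put
$$G_0=(1-\rho)\mathrm{Id}+\frac{pp^\top}{p^\top u}.$$
Then $G_0u=\mathbf 1$. The spectral bound follows from
$$\|p\|_2^2\le|I|\rho^2\Big(\frac1{1-\rho^2}+\frac1{(1+\rho)^2}\Big)=2\rho\,p^\top u.$$
A vector supported on $D$ with zero sum is orthogonal to $p$, which gives the second claim. Finally, the Sherman–Morrison formula gives
$$G_0^{-1}\mathbf 1_D=\frac{\mathbf 1_D-\chi p}{1-\rho},\qquad\chi=\frac{|D|}{\|p\|_2^2+(1-\rho)p^\top u}\in(0,1).$$
This vector is positive on $D$ and negative on $I$. ∎

### B.5 Proof of Lemma 5

Condition on $A$. Write its first $N$ columns as $A_0[\mathrm{Id}_m,0]O$, where $A_0$ is $m\times m$ and $O$ is orthogonal. Since $OH$ has the same law as $H$, the sketch of (8) has the law of $\sqrt n\,A_0VM$. This proves the first claim.

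The other two claims are published facts about the $m\times L$ corner of an $N\times N$ Haar orthogonal matrix. It has a Lebesgue density when $m+L\le N$ [20, Chapter 7]. After scaling by $\sqrt N$, it converges in total variation to a standard Gaussian matrix as $N\to\infty$ [21]. ∎
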